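# Bounded Incentive Selection for Hierarchical Convex MPC: Global Guarantees and Their Limits for Storage and Well-Conditioned Followers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study hierarchical model predictive control (MPC) in which a leader broadcasts one linear price to strongly convex followers, observes their average input, and minimizes a convex Lipschitz function of that average. A cap on the price makes this bilevel problem nonconvex. We ask how far the cap must be widened before an efficient method can do as well as the globally optimal capped price.

For lossless storage followers, such as electric vehicles (EVs), and a stagewise increasing piecewise-linear cost with $K$ kinks, widening a box cap by a factor $\alpha\in[1,K]$ secures the fraction $\lfloor\alpha\rfloor/K$ of the optimal savings. For $\alpha<K$, securing any larger fraction is NP-hard. For the same followers and any convex Lipschitz cost over a horizon $N$, a factor $2N-1$ matches the global optimum, whereas doing so with a factor $N^{1-\zeta}$ is NP-hard for every $\zeta\in(0,1)$. For a Euclidean cap and general followers whose average response has condition number $\kappa$, the smallest sufficient factor is exactly $(\kappa+1)/(2\sqrt\kappa)$, unless P = NP.

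The guarantees hold up to an arbitrarily small additive error. The methods do not know the follower costs, and their query counts do not depend on the population size. The NP-hardness results hold even when all costs are known.

**Index Terms**—Model predictive control, bilevel optimization, incentive Stackelberg games, price caps, hardness of approximation, electric vehicle charging.

## I. Introduction

An operator that cannot command a population of devices can still influence it through prices. When each device solves a lower-level MPC problem (LoMPC), the operator faces a bilevel MPC problem (BiMPC). If prices are unrestricted, it can first choose the response it wants and then search for a price that produces this response. In practice, however, prices are capped. The attainable responses then form a nonconvex set that depends on the private costs of the devices. In this paper, we determine, for two classes of followers, how much additional price range is needed to overcome this nonconvexity.

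### A. Related Work

*1) Incentives for Unknown Followers:* Thirugnanam and Sreenath [1] develop the two-step approach above for hierarchical MPC. Their method scales to large populations and does not need the LoMPC costs. They list the absence of any guarantee for constrained incentives among its disadvantages [1, Sec. V-C]. The reformulation of Mintz et al. [2] permits such constraints, but it needs the costs and grows with the population. Roth, Ullman, and Wu [3] combine an outer search over responses with an inner search over prices, and we keep this architecture. Paes Leme and Wong [4] compute market-clearing prices by cutting planes from aggregate queries.

*2) Bounded Prices:* Kovács [5] proves NP-hardness of a profit-maximizing tariff problem. Recent query-based methods bound or penalize the price and guarantee convergence to stationary points [6], [7]. Bounded tolls in routing games are studied in [8]. Our benchmark is the global optimum under the cap. Granting an algorithm more of a resource than its benchmark is known as resource augmentation [9].

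*3) Substitutes:* Storage costs are laminar convex, and the substitution properties of such costs are classical [10], [11]. Lem. 4 below is a form of these properties. Equilibria with price floors and ceilings go back to Drèze [12]. Our comparison at a single threshold uses the kind of argument that links order preservation to $\ell_1$ estimates [13]. The search for a gap among sorted prices resembles the price bounds of cost scaling [14].

*4) Hardness of Approximation:* Reductions from independent set are familiar in revenue maximization [15]. One of our reductions uses the collision value of a projection game [16].

### B. Contributions

We prove the following results, summarized in Tab. I.

(a) For a Euclidean cap and an average response with condition number $\kappa$, the global optimum can be matched efficiently after widening the cap by the Kantorovich constant $(\kappa+1)/(2\sqrt\kappa)$. For any smaller factor, the task is NP-hard and requires exponentially many queries within the widened cap.

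(b) For lossless storage followers and a box cap, a factor $2N-1$ suffices for every convex Lipschitz leader cost. The followers may have different nonsmooth costs and private state constraints. The exponent of $N$ cannot be reduced unless P = NP, even for the generation cost used in [1].

(c) For these followers and a merit-order cost with $K$ kinks, we determine the whole trade-off between price range and savings. In particular, the optimal approximation ratio under the original cap is exactly $1/K$ unless P = NP.

**Table I: Main results (Assumptions 1 and 2 hold throughout)**

| Followers and cap | Leader cost | Efficiently attainable | NP-hard |
|---|---|---|---|
| Condition number $\kappa$, ball | convex | optimum, with factor $\frac{\kappa+1}{2\sqrt\kappa}$ | any smaller factor |
| Storage, box | convex | optimum, with factor $2N-1$ | factor $N^{1-\zeta}$ |
| Storage, box | merit order, $K$ kinks | fraction $\lfloor\alpha\rfloor/K$, with factor $\alpha\le K$ | any larger fraction, if $\alpha<K$ |

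### C. Paper Structure

Sec. II collects background and states the problem. Sec. III describes the solvers. Secs. IV and V treat well-conditioned and storage followers, respectively. Sec. VI applies the results to EV charging, and Sec. VII concludes. The lower bounds are proved in the Appendix.

### D. Notations

The Euclidean norm is $\|\cdot\|$, and $(x)_+=\max\{x,0\}$. For a vector $v$ and an index set $S$, we write $v_S=\sum_{k\in S}v_k$, and $\mathbf 1_S$ is the indicator vector of $S$. For a closed convex set $\mathcal C$, the symbols $\Pi_{\mathcal C}$, $\mathcal N_{\mathcal C}$, and $\mathcal I_{\mathcal C}$ denote its projection, normal cone, and convex indicator function. The ball of radius $R$ about the origin is $\mathbb B_R$. The *spread* of $\lambda$ is $\max_k\lambda_k-\min_k\lambda_k$. The notation $\tilde O$ hides logarithms of the dimension, the accuracy, and the scale parameters of the problem.

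## II. Background and Problem Formulation

### A. Convex Analysis and Complexity

*1) Smooth Strongly Convex Functions:* Let $G$ be $(1/m)$-smooth and $(1/L)$-strongly convex. With $v=\lambda-\mu$ and $d=\nabla G(\lambda)-\nabla G(\mu)$, we have [17, Thm. 2.1.12]
$$(m+L)\langle d,v\rangle\ge\|v\|^2+mL\|d\|^2. \tag{1}$$

*2) The Ellipsoid Method:* We use the following form, with $n\ge2$.

**Proposition 1** [18, Sec. 2.2]. *Given an ellipsoid in $\mathbb R^n$ and a halfspace whose boundary contains its center, one can compute an ellipsoid that contains their intersection and has at most $e^{-1/(2n)}$ times the original volume. Consequently, let $\Psi$ be convex with $|\Psi|\le B$ on a convex body that contains a ball of radius $r_1$ and lies in a ball of radius $r_2$. Then $O(n^2\log(Br_2/(r_1\epsilon)))$ subgradient or separation steps produce a list of feasible points, one of which is $\epsilon$-optimal.*

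*3) Hard Problems:* A label cover instance consists of a biregular bipartite graph $(U,V,E)$ and maps $\pi_{uv}:\Sigma\to\Gamma$ for $uv\in E$. Its value is the largest fraction of edges with $\pi_{uv}(\sigma(u))=\sigma'(v)$, over all labelings $\sigma:U\to\Sigma$ and $\sigma':V\to\Gamma$.

**Proposition 2** [19]–[21]. *For every $\epsilon_0\in(0,1)$ there are finite sets $\Sigma,\Gamma$ for which it is NP-hard to distinguish value $1$ from value at most $\epsilon_0$.*

**Proposition 3** [22]. *For every $\zeta\in(0,1)$, it is NP-hard to approximate the largest independent set of a graph on $\nu$ vertices within a factor $\nu^{1-\zeta}$.*

### B. Motivating Example

Consider three time slots, prices in $[0,R]$, and two EVs that each need one unit of energy. The first prefers slot 3 but can use slot 2. The second prefers slot 2 but can use slot 1. Each starts to shift when the price advantage exceeds $3R/4$, and has shifted completely when it reaches $R$.

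The total loads $(0,2,0)$ and $(1,0,1)$ are both attainable. Their midpoint is not, since moving both EVs requires a spread above $3R/2$. The attainable set is therefore nonconvex. If the cap is doubled, the price $(0,R,2R)$ moves both EVs, and the operator no longer has to choose between them.

### C. Capped Hierarchical MPC Formulation

We fix the current time and state. As in [1], dynamics and constraints are absorbed into the costs. The leader influences the followers only through the price, as in the EV example of [1].

*1) Lower-level MPC Problem:* Follower $i\in\{1,\dots,M\}$ chooses an input sequence in $\mathbb R^n$. Given a price $\lambda\in\mathbb R^n$, its response and the average response are
$$w^i(\lambda)=\operatorname*{argmin}_{w}\ g^i(w)+\langle\lambda,w\rangle,\qquad w(\lambda)=\frac1M\sum_{i=1}^M w^i(\lambda).$$

**Assumption 1** (Followers). *Each $g^i:\mathbb R^n\to\mathbb R\cup\{\infty\}$ is closed, proper, and $m$-strongly convex. The leader knows $m$ and can query $w(\lambda)$. It knows neither the costs nor their domains.*

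Let $G(\lambda)=\frac1M\sum_i(g^i)^*(-\lambda)$, where $(g^i)^*$ is the convex conjugate. Then $G$ is convex and $(1/m)$-smooth, and $\nabla G=-w$.

*2) Bilevel MPC Problem:* Let $f(w)$ be the leader's cost after it has optimized its own inputs for the average $w$.

**Assumption 2** (Leader). *The function $f:\mathbb R^n\to\mathbb R$ is convex and $\ell$-Lipschitz, and the leader can evaluate it and a subgradient.*

This allows linear leader dynamics with state constraints imposed through penalties. The penalty weights may be large, because our bounds depend only on $\log\ell$.

For a compact cap $\Lambda\ni0$, the capped BiMPC problem is
$$f^*=\min_{\mu\in\Lambda}f(w(\mu)). \tag{2}$$
The *savings* of a price are $s(\lambda)=f(w(0))-f(w(\lambda))$, and the optimal savings are $s^*=f(w(0))-f^*$. Both $f^*$ and $s^*$ always refer to the original cap.

Our upper bounds count exact queries and use polynomially many arithmetic operations per query. Our NP-hardness results concern LoMPCs given explicitly as rational convex quadratic programs.

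## III. Incentive Solvers for Capped Prices

In this section, we reduce the task of matching (2) to a geometric condition on a wider cap $\Lambda'\supset\Lambda$, which is a ball or a cube.

### A. Iterative Method

For a closed proper convex function $h$, consider the update
$$\lambda^+=\operatorname*{argmin}_{\lambda'}\ h(\lambda')+\frac1{2m}\|\lambda'-\lambda-m\,w(\lambda)\|^2. \tag{3}$$
For linear $h$, this is the iteration of [1, Thm. 2]. In general it is the proximal gradient method for $G+h$. If $h$ has compact domain, it converges to a price with $w(\lambda)\in\partial h(\lambda)$ [23, Ch. 10]. The following standard variant has logarithmic dependence on the accuracy.

**Lemma 1** (Incentive solver). *Let Assumption 1 hold, and let $h$ be the sum of $\mathcal I_{\Lambda'}$ and a known Lipschitz convex function. For any $\eta>0$, using $\tilde O(n^2)$ queries in $\Lambda'$, the leader can compute $\lambda\in\Lambda'$ and $z$ such that*
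$$z\in\partial h(\lambda),\qquad\|w(\lambda)-z\|_1\le\eta. \tag{4}$$

*Proof.* For $\lambda\in\Lambda'$, put $d=\lambda^+-\lambda$ and $z=w(\lambda)-d/m$. Optimality in (3) gives $z\in\partial h(\lambda^+)$, and smoothness gives $\|w(\lambda^+)-z\|\le2\|d\|/m$. Moreover,
$$G(\lambda^+)\le G(\lambda)-\langle w(\lambda),d\rangle+\frac{\|d\|^2}{2m},\qquad h(\lambda^+)\le h(\lambda)+\langle z,d\rangle .$$
With $\Psi=G+h$, adding these inequalities gives $\|d\|^2\le2m(\Psi(\lambda)-\min\Psi)$.

One query provides a subgradient of $\Psi$. Apply Prop. 1 with accuracy $m\eta^2/(8n)$, and select the listed point with the smallest $\|d\|$. Its pair $(\lambda^+,z)$ satisfies (4). ∎

### B. Dominating Caps

Take $h=\langle\hat w,\cdot\rangle+\mathcal I_{\Lambda'}$ for a target $\hat w$. Then the residual $r=z-\hat w$ lies in $\mathcal N_{\Lambda'}(\lambda)$. If $r$ is large, the target has been missed. We want such a miss to reveal a hyperplane that separates the target from every response attainable under the original cap.

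**Definition 1** (Dominating cap). *The cap $\Lambda'$ dominates $\Lambda$ if, from any $\lambda\in\Lambda'$ and nonzero $r\in\mathcal N_{\Lambda'}(\lambda)$, one can compute a unit vector $a$ such that*
$$\langle a,r\rangle\ge\|r\|/\sqrt n,\qquad\langle a,w(\mu)-w(\lambda)\rangle\ge0\quad\forall\mu\in\Lambda. \tag{5}$$

**Algorithm 1** (Capped BiMPC solver). Set $\eta=\epsilon/(4\ell\sqrt n)$. Start from the ball with center $w(0)$ and radius $\eta+\max_{\mu\in\Lambda}\|\mu\|/m$. Repeat the following steps until the ellipsoid has smaller volume than $\mathbb B_\eta$.

1. Let $\hat w$ be the center. Apply Lem. 1 with $h=\langle\hat w,\cdot\rangle+\mathcal I_{\Lambda'}$, and put $r=z-\hat w$.
2. If $\|r\|\ge2\sqrt n\,\eta$, keep the halfspace $\{x:\langle a,x-\hat w\rangle\ge0\}$.
3. Otherwise, record $\lambda$ and take $p\in\partial f(\hat w)$. Stop if $p=0$, and keep $\{x:\langle p,x-\hat w\rangle\le0\}$ if $p\neq0$.

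Return the recorded price with the smallest $f(w(\lambda))$.

**Lemma 2** (Matching the global optimum). *Under Assumptions 1 and 2, if $\Lambda'$ dominates $\Lambda$, then Alg. 1 uses $\tilde O(n^4)$ queries in $\Lambda'$ and returns $\lambda\in\Lambda'$ with $f(w(\lambda))\le f^*+\epsilon$.*

*Proof.* Let $w^\circ$ be the response to a minimizer of (2). The ball $w^\circ+\mathbb B_\eta$ lies in the initial ball. Step 2 removes none of its points $x$, because (4) and (5) give
$$\langle a,x-\hat w\rangle\ge\langle a,w(\lambda)-\hat w\rangle-\eta\ge\langle a,r\rangle-2\eta\ge0 .$$
By Prop. 1, the loop ends after $\tilde O(n^2)$ rounds. Hence some execution of Step 3 either has $p=0$ or removes a point of $w^\circ+\mathbb B_\eta$. In both cases $f(\hat w)\le f^*+\ell\eta$. The price recorded there satisfies $\|w(\lambda)-\hat w\|\le3\sqrt n\,\eta$, so its cost is at most $f^*+4\ell\sqrt n\,\eta$. ∎

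## IV. Well-Conditioned LoMPCs

In this section, the followers have arbitrary dynamics and $\Lambda=\mathbb B_R$. Such a cap limits the root-mean-square deviation from a reference tariff.

**Assumption 3** (Conditioning). *$G$ is $(1/L)$-strongly convex for a known $L\ge m$.*

This assumption concerns only the average response. If a fraction $\varphi$ of the followers have finite $L'$-smooth costs, it holds with $L=L'/\varphi$, whatever constraints the others have. We define
$$\kappa=\frac Lm,\qquad\rho=\frac{\kappa+1}{2\sqrt\kappa}.$$

**Lemma 3** (Response inequality). *Under Assumptions 1 and 3, for all $\lambda,\mu$,*
$$(m+L)\langle\lambda,w(\mu)-w(\lambda)\rangle\ge\|\lambda\|^2-\rho^2\|\mu\|^2 .$$

*Proof.* Put $v=\lambda-\mu$ and $p=(m+L)(w(\mu)-w(\lambda))$. Then (1) reads $\langle p,v\rangle\ge\|v\|^2+\|p\|^2/(4\rho^2)$. Completing the square gives $\|p-2\rho^2v\|\le2\rho\sqrt{\rho^2-1}\,\|v\|$. Therefore
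$$\begin{aligned}\langle\lambda,p\rangle&\ge2\rho^2\langle\lambda,v\rangle-2\rho\sqrt{\rho^2-1}\,\|\lambda\|\|v\|\\&\ge2\rho^2\langle\lambda,v\rangle-(\rho^2-1)\|\lambda\|^2-\rho^2\|v\|^2\\&=\|\lambda\|^2-\rho^2\|\lambda-v\|^2 .\qquad∎\end{aligned}$$

**Theorem 1** (Threshold for Euclidean caps). *Let Assumptions 1–3 hold and $\Lambda=\mathbb B_R$.*

*(a) For every $\epsilon>0$, using $\tilde O(n^4)$ queries in $\mathbb B_{\rho R}$, the leader can find $\lambda\in\mathbb B_{\rho R}$ with $f(w(\lambda))\le f^*+\epsilon$.*

*(b) Fix $\kappa>1$ and $1\le\alpha<\rho$, and normalize $L=R=1$. There is a constant $\epsilon>0$ such that finding $\lambda\in\mathbb B_\alpha$ with $f(w(\lambda))\le f^*+\epsilon$ is NP-hard, even for one follower and linear $f$. If the follower is unknown, every randomized method that queries only in $\mathbb B_\alpha$ and succeeds with probability at least $1/2$ needs $e^{\Omega(n)}$ queries.*

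*Proof.* A nonzero normal $r$ to $\mathbb B_{\rho R}$ at $\lambda$ is a positive multiple of $\lambda$, and it exists only if $\|\lambda\|=\rho R$. By Lem. 3, $a=\lambda/\|\lambda\|$ satisfies (5). Part (a) follows from Lem. 2. Part (b) is proved in Appendix A. ∎

For example, when $\kappa=4$, widening the cap by 25% suffices, and nothing less does unless P = NP. Since $\rho\to\infty$ as $\kappa\to\infty$, no constant factor suffices under Assumptions 1 and 2 alone. In the next section, the dynamics of the followers take the place of Assumption 3.

## V. Storage LoMPCs

In this section, $n=N$ and the cap is the box $\Lambda=[0,R]^N$. A nonzero price floor can be absorbed into the follower costs.

### A. Comparison of Responses

**Definition 2** (Storage LoMPC). *A follower is a storage LoMPC if it has scalar dynamics $y_k=y_{k-1}+w_k$ and cost*
$$g(w)=\sum_{k=1}^N\bigl(\phi_k(w_k)+\psi_k(y_k)\bigr),$$
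*where $\phi_k,\psi_k:\mathbb R\to\mathbb R\cup\{\infty\}$ are closed and convex.*

The stage costs may vary with time and between followers. They can encode rate limits, availability windows, state-of-charge limits, and deadlines.

**Lemma 4** (Comparison). *Let follower $i$ be a storage LoMPC satisfying Assumption 1, and let $t\ge0$. If $\lambda_k-\mu_k\ge t$ for $k\in S$ and $\lambda_k-\mu_k\le t$ for $k\notin S$, then $w^i_S(\lambda)\le w^i_S(\mu)$.*

*Proof.* Write $x=w^i(\lambda)$, $x'=w^i(\mu)$, and $d=x-x'$. Append a costless slot $N+1\notin S$ with $\lambda_{N+1}=\mu_{N+1}=0$ and $d_{N+1}=-\sum_{k\le N}d_k$. The hypothesis also holds in this slot because $t\ge0$.

Let $P_j=\sum_{k\le j}(d_k)_+$ and $Q_j=\sum_{k\le j}(-d_k)_+$, so that $P_{N+1}=Q_{N+1}$. For $\xi\in(0,P_{N+1}]$, let $k(\xi)$ be the first index with $P_k\ge\xi$, and let $l(\xi)$ be the first with $Q_l\ge\xi$. Then
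$$d=\int_0^{P_{N+1}}\bigl(e_{k(\xi)}-e_{l(\xi)}\bigr)\,d\xi,\qquad d_{k(\xi)}>0>d_{l(\xi)},$$
where $e_k$ is a coordinate vector. The $j$-th partial sum of the integrand is $1[\xi\le P_j]-1[\xi\le Q_j]$. This is zero or has the sign of $P_j-Q_j$. Hence $d$ is a finite sum of vectors $\chi=c\,(e_k-e_l)$, with $c>0$ and $k\ne l$, whose coordinates and partial sums lie between $0$ and those of $d$.

For each such $\chi$, convexity of every stage cost gives
$$g(x-\chi)+g(x'+\chi)\le g(x)+g(x').$$
Since $x$ and $x'$ are unique minimizers, we also have
$$g(x-\chi)-\langle\lambda,\chi\rangle>g(x),\qquad g(x'+\chi)+\langle\mu,\chi\rangle>g(x').$$
Together these give $\lambda_k-\mu_k<\lambda_l-\mu_l$. Thus $k\in S$ implies $l\in S$, so $\chi_S\le0$. Summing over the vectors $\chi$ yields $d_S\le0$. ∎

### B. General BiMPC Costs

**Theorem 2** (A factor linear in the horizon). *Let Assumptions 1 and 2 hold, let all followers be storage LoMPCs, and let $\Lambda=[0,R]^N$.*

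*(a) Let $\Lambda'=[-(N-1)R,NR]^N$. For every $\epsilon>0$, using $\tilde O(N^4)$ queries in $\Lambda'$, the leader can find $\lambda\in\Lambda'$ with $f(w(\lambda))\le f^*+\epsilon$.*

*(b) Fix $\zeta\in(0,1)$ and a convex Lipschitz function $c$ with $0<c_1\le c''\le c_2$ on $[1,2]$. For costs $f(w)=\sum_kc(D_k+\Theta w_k)$, with $D$ and $\Theta$ part of the input, it is NP-hard to find a price with spread at most $N^{1-\zeta}R$ and $s(\lambda)\ge s^*/2$.*

*Proof.* We show that $\Lambda'$ dominates $\Lambda$. Let $0\ne r\in\mathcal N_{\Lambda'}(\lambda)$, and let $T=\{0,R,\dots,(N-1)R\}$.

If no $r_k$ is positive, put $S^+=\emptyset$. Otherwise, some price equals $NR$. The remaining $N-1$ prices cannot occupy all $N$ open intervals $(t,t+R)$ with $t\in T$. Choose an empty interval and put $S^+=\{k:\lambda_k\ge t+R\}$. For every $\mu\in\Lambda$, we have $\lambda_k-\mu_k\ge t$ on $S^+$ and $\lambda_k-\mu_k\le t$ elsewhere. Lem. 4 gives $w_{S^+}(\lambda)\le w_{S^+}(\mu)$.

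If no $r_k$ is negative, put $S^-=\emptyset$. Otherwise, some price equals $-(N-1)R$, so some interval $(-t,R-t)$ with $t\in T$ is empty. Put $S^-=\{k:\lambda_k\le-t\}$. Lem. 4, with $\lambda$ and $\mu$ exchanged, gives $w_{S^-}(\mu)\le w_{S^-}(\lambda)$.

The sets $S^+$ and $S^-$ are disjoint. They contain the indices with $r_k>0$ and $r_k<0$, respectively. Hence $\mathbf 1_{S^+}-\mathbf 1_{S^-}$ has inner product $\|r\|_1$ with $r$ and norm at most $\sqrt N$. Its normalization satisfies (5), and Lem. 2 gives (a). Part (b) is proved in Appendix B. ∎

**Remark 1** (Stronger benchmarks). Lem. 4 applies to each follower separately. The proof of (a) therefore still works if the benchmark gives each follower its own price $\mu^i\in\Lambda$. It also covers the linear-convex incentives of [1] whose marginal prices lie in $\Lambda$. Indeed, the response to a differentiable convex tariff is also the response to the gradient of the tariff at that point.

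### C. Merit-Order Costs

Suppose the leader dispatches generators in order of marginal cost, separately in each slot. Its cost then has the form
$$f(w)=\sum_{j=1}^K\beta_jE_j(w),\qquad E_j(w)=\sum_{k=1}^N(w_k-\tau_{k,j})_+ . \tag{6}$$
Here the $\beta_j>0$ are the steps in marginal cost, and $\tau_{k,1}\le\dots\le\tau_{k,K}$ are the capacities net of external demand.

We assign one price band of width $R$ to each kink in a chosen set $J=\{j_1<\dots<j_q\}$. Define $h_J(\lambda)=\sum_kh_k(\lambda_k)$, where $h_k$ is continuous on $[0,qR]$, is infinite outside this interval, and has slope $\tau_{k,j_b}$ on $[(b-1)R,bR]$ for $b=1,\dots,q$. The function $h_J$ is convex. It does not depend on the sizes $\beta_j$ of the steps.

**Lemma 5** (Banded prices). *Let all followers be storage LoMPCs satisfying Assumption 1, and let $(\lambda,z)$ satisfy (4) with $h=h_J$. Then*
$$E_j(w(\lambda))\le E_j(w(\mu))+2\eta$$
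*holds for every $\mu\in[0,R]^N$ if $j\in J$, and for $\mu=0$ if $j\notin J$.*

*Proof.* Let $t=R\,|\{j'\in J:j'<j\}|$. Put $t'=t+R$ if $j\in J$, and $t'=t$ otherwise. In both cases $0\le\mu_k\le t'-t$. The slopes of $h_k$ to the right of $t$ are at least $\tau_{k,j}$, and those to the left of $t'$ are at most $\tau_{k,j}$. Therefore
$$\lambda_k>t\ \Rightarrow\ z_k\ge\tau_{k,j},\qquad z_k>\tau_{k,j}\ \Rightarrow\ \lambda_k\ge t'. \tag{7}$$
Define
$$S=\{k:z_k>\tau_{k,j}\}\cup\{k:\lambda_k-\mu_k>t\}.$$
By the second implication in (7), $S$ satisfies the hypothesis of Lem. 4. By the first, $z_k\ge\tau_{k,j}$ throughout $S$. Hence
$$E_j(z)=\sum_{k\in S}(z_k-\tau_{k,j})\le\eta+\sum_{k\in S}(w_k(\mu)-\tau_{k,j})\le\eta+E_j(w(\mu)).$$
Finally, $E_j(w(\lambda))\le E_j(z)+\eta$. ∎

Thus one price does at least as well as every capped price at each chosen kink, and it does no harm at the other kinks. The following theorem, our main result, shows that no polynomial-time method can guarantee more from the same price range unless P = NP.

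**Theorem 3** (Exact trade-off between range and savings). *Let all followers be storage LoMPCs satisfying Assumption 1. Let $f$ be given by (6), let $\Lambda=[0,R]^N$, and let $1\le\alpha\le K$.*

*(a) For every $\epsilon>0$, using $\tilde O(KN^2)$ queries in $[0,\alpha R]^N$, the leader can find $\lambda\in[0,\alpha R]^N$ with*
$$s(\lambda)\ge\frac{\lfloor\alpha\rfloor}{K}\,s^*-\epsilon .$$

*(b) Fix $K$, $\alpha<K$, and $\zeta>0$. Unless P = NP, no polynomial-time algorithm always finds a price with spread at most $\alpha R$ and $s(\lambda)\ge(\lfloor\alpha\rfloor/K+\zeta)\,s^*$. This holds even when all $\beta_j=1$ and all LoMPCs are known.*

*Proof.* Let $q=\lfloor\alpha\rfloor$ and $\bar\beta=\sum_j\beta_j$. Define
$$s_j=\beta_j\Bigl(E_j(w(0))-\min_{\mu\in\Lambda}E_j(w(\mu))\Bigr).$$
Minimizing each term of (6) separately shows that $s^*\le\sum_js_j$.

For each $j$, apply Lem. 1 to $h_{\{j\}}$. The resulting price lies in $\Lambda$. By Lem. 5, evaluating $E_j$ at its response gives an estimate $\hat s_j\in[s_j-2\beta_j\eta,\,s_j]$.

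Let $J$ index the $q$ largest estimates, and apply Lem. 1 to $h_J$. Lem. 5 gives
$$s(\lambda)\ge\sum_{j\in J}s_j-2\bar\beta\eta\ge\frac qK\sum_{j=1}^K\hat s_j-2\bar\beta\eta\ge\frac qK\,s^*-4\bar\beta\eta .$$
Taking $\eta=\epsilon/(4\bar\beta)$ proves (a). Part (b) is proved in Appendix C. ∎

### D. Advantages and Disadvantages

The methods see only average responses, never query outside the widened cap, and have query counts independent of $M$. They allow private state constraints and do not need the common parametric cost assumed in [1].

They also have limitations:

1. Only Thm. 3 with $\alpha=1$, and Thm. 1 with $\kappa=1$, keep the original cap.
2. The leader's cost cannot include revenue, and Thm. 3 excludes leader dynamics.
3. Def. 2 excludes leakage and round-trip losses.
4. The guarantees concern the problem solved at each sampling instant, with exact and truthful responses. We make no claim about closed-loop stability.
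5. The ellipsoid method establishes polynomial complexity, but we have not tested its practical speed.

## VI. Example: Capped Dynamic Pricing for EV Charging

The EVs of [1, Sec. VI] have a convex degradation cost, a quadratic tracking cost, and rate limits. They are storage LoMPCs, and they remain so when the state-of-charge limits dropped in [1] are restored.

Thm. 2(a) therefore applies to an operator with a battery whose limits are penalized. Separately priced EV classes are handled by concatenating the sign vectors constructed for each class. The generation cost $c(x)=x^{1.7}$ of [1], extended linearly outside the range of possible loads, satisfies the hypothesis of Thm. 2(b). The hard instances use EVs with individual availability slots, which is more general than the fleet simulated in [1].

For valley filling without an operator battery, a single projected iteration replaces Alg. 1. Let $x(\lambda)=D+\Theta w(\lambda)$ be the total load, with $\Theta>0$. Let $\mathcal P$ be the convex hull of all permutations of $(R,2R,\dots,NR)$.

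**Corollary 1** (Pricing by load rank). *For storage LoMPCs satisfying Assumption 1, the iteration*
$$\lambda^+=\Pi_{\mathcal P}\bigl(\lambda+(m/\Theta)\,x(\lambda)\bigr)$$
*converges to a price $\lambda$ such that*
$$\sum_kc(x_k(\lambda))\le\sum_kc(x_k(\mu))$$
*for every $\mu\in[0,R]^N$ and every convex nondecreasing $c:\mathbb R\to\mathbb R$.*

*Proof.* This is (3) with $h=\mathcal I_{\mathcal P}-\langle D/\Theta,\cdot\rangle$. The limit $\lambda$ therefore maximizes $\langle x(\lambda),\cdot\rangle$ over $\mathcal P$, so it is a convex combination of maximizing permutations.

Fix $\tau\in\mathbb R$ and let $S=\{k:x_k(\lambda)>\tau\}$. Every maximizing permutation assigns its $|S|$ largest entries to $S$. With $t=(N-|S|)R$, we get $\lambda_k\ge t+R$ on $S$ and $\lambda_k\le t$ elsewhere. Lem. 4 then gives
$$\sum_k(x_k(\lambda)-\tau)_+\le\sum_{k\in S}(x_k(\mu)-\tau)\le\sum_k(x_k(\mu)-\tau)_+ .$$
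On the finitely many loads involved, $c$ equals a constant plus a nonnegative combination of the functions $(\cdot-\tau)_+$. ∎

The same price, with spread at most $(N-1)R$, serves all these generation costs at once. By Thm. 2(b), no polynomial-time method can do this with spread $N^{1-\zeta}R$ unless P = NP.

## VII. Conclusions

We measured the difficulty of capped incentive selection by the additional price range needed to match its global optimum. For well-conditioned responses and Euclidean caps, the threshold is the Kantorovich constant. For lossless storage followers and box caps, a factor linear in the horizon suffices for every convex Lipschitz leader cost, and this exponent is optimal unless P = NP. For a merit-order cost with $K$ kinks, each price band of the original width secures a further $1/K$ of the optimal savings. Unless P = NP, knowing the follower costs does not improve these worst-case thresholds or this exponent.

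## Appendix: Proofs

### A. Proof of Thm. 1(b)

Let $e$ be a unit coordinate vector and $f(w)=\langle e,w\rangle$. For a polytope $P\subset e^\perp\cap\mathbb B_1$, define the cone $\mathcal K=\{t(e+\sqrt\kappa\,z):t\ge0,\ z\in P\}$ and the cost
$$g(w)=\min_{\xi\in\mathcal K}\ \frac12\|w+\xi\|^2+\frac{\|\xi\|^2}{2(\kappa-1)}+\rho\langle e,\xi\rangle .$$
Minimizing $g(w)+\langle\lambda,w\rangle$ first over $w$ and then over $\xi$ gives
$$G(\lambda)=\tfrac12\|\lambda\|^2+\tfrac{\kappa-1}2\|\Pi_{\mathcal K}(\lambda-\rho e)\|^2,\qquad w(\lambda)=-\lambda-(\kappa-1)\Pi_{\mathcal K}(\lambda-\rho e).$$
The function $G$ is $1$-strongly convex and $\kappa$-smooth. Hence Assumptions 1 and 3 hold with $m=1/\kappa$ and $L=1$. We use two facts.

*Fact 1: If $P$ contains a unit vector $\bar z$, then $f^*\le-\rho$.*

Put $\omega=(\kappa-1)/(\kappa+1)$ and $\mu=\rho^{-1}e+\omega\bar z$. Since $\rho^{-2}+\omega^2=1$, we have $\|\mu\|=1$ and
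$$\mu-\rho e=\frac{\rho\omega}{\kappa+1}\Bigl[(e+\sqrt\kappa\,\bar z)+(\sqrt\kappa\,\bar z-\kappa e)\Bigr].$$
The first summand lies in $\mathcal K$. The second has inner product $\kappa(\langle\bar z,z\rangle-1)\le0$ with every generator $e+\sqrt\kappa\,z$, and it is orthogonal to the first. The projection therefore keeps only the first summand. Thus $f(w(\mu))=-\rho^{-1}-\rho\omega^2=-\rho$.

*Fact 2: Let $\vartheta=(\rho-\alpha)/\sqrt\kappa$. If $\|\lambda\|\le\alpha$ and $\langle\lambda,z\rangle\le\vartheta$ for all $z\in P$, then $w(\lambda)=-\lambda$ and $f(w(\lambda))\ge-\alpha$.*

Indeed, $\langle\lambda-\rho e,e+\sqrt\kappa\,z\rangle\le\alpha-\rho+\sqrt\kappa\,\vartheta=0$, so the projection vanishes.

*Query bound.* Take $\epsilon<\rho-\alpha$ and $P=\{\bar z\}$, with $\bar z$ uniform on the unit sphere of $e^\perp$. Fix the random choices of a method that makes $Q$ queries, and run it against the map $\lambda\mapsto-\lambda$. Its queries and output are $Q+1$ points of $\mathbb B_\alpha$ that do not depend on $\bar z$.

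By the spherical cap bound [24, Lem. 2.2], each point has $\langle\lambda,\bar z\rangle>\vartheta$ with probability at most $\exp(-(n-1)\vartheta^2/(2\alpha^2))$. If none does, Fact 2 shows that the true run is identical, and Fact 1 shows that it fails. Success with probability $1/2$ thus requires $Q=e^{\Omega(n)}$.

*NP-hardness.* Take a label cover instance from Prop. 2 with $\epsilon_0=(\vartheta/\alpha)^2$. For $\sigma:U\to\Sigma$, let $p_{v,b}$ be the fraction of edges $uv$ at $v$ with $\pi_{uv}(\sigma(u))=b$. Set $z(\sigma)=|V|^{-1/2}(p_{v,b})_{v,b}$, and identify $\mathbb R^{V\times\Gamma}$ with $e^\perp$.

Let $P$ be the convex hull of these vectors. It is a linear image of a product of simplices, so the LoMPC is a convex quadratic program of polynomial size. Moreover,
$$\|z(\sigma)\|^2=\frac1{|V|}\sum_{v,b}p_{v,b}^2\le\frac1{|V|}\sum_v\max_bp_{v,b},$$
and the right side is at most the value of the instance. In particular, $P\subset\mathbb B_1$.

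If the value is $1$, a perfect labeling gives a unit vector, and Fact 1 applies. If the value is at most $\epsilon_0$, then $P\subset\mathbb B_{\vartheta/\alpha}$, and Fact 2 applies to all of $\mathbb B_\alpha$. Evaluating the returned price distinguishes the two cases.

To make the data rational, first decrease $\kappa$ slightly so that $\sqrt\kappa$ is rational and $\alpha<\rho$ still holds, and decrease $\epsilon$ accordingly. The assumptions remain true for the original $\kappa$. Then take disjoint copies of the instance so that $|V|$ is a square. ∎

### B. Proof of Thm. 2(b)

Both remaining reductions use $R=1$ and the following storage LoMPC. For disjoint nonempty sets of slots $H$ and $F$, let $\mathrm{EV}(H,F,\theta)$ have cost $\theta w_F+\frac m2\|w\|^2$. Its constraints are $w\ge0$, $w_{H\cup F}=1$, and $w_k=0$ outside $H\cup F$. We say that it *moves* if $w_F=1$ and *stays* if $w_F=0$. With $\Delta=\min_H\lambda-\min_F\lambda$,
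$$\Delta\ge\theta+m\ \Rightarrow\ \text{it moves},\qquad\Delta\le\theta-m\ \Rightarrow\ \text{it stays}. \tag{8}$$

To see this, put $p=\lambda+\theta\mathbf 1_F$. If $w_k>0$ and $l$ is another available slot, optimality gives $p_k+mw_k\le p_l+mw_l$, and hence $p_k<p_l+m$. Taking $l$ to be the cheapest slot of the other set proves (8). We only use $\theta\ge m$, so every EV stays at $\lambda=0$.

*Construction.* Given a graph on $\{1,\dots,\nu\}$, set $N=2\nu$, $m=1/8$, and $C=3c_2/c_1$. Create the following followers:

- for each vertex $v$, one $\mathrm{EV}(\{2v\},\{2v-1\},7/8)$;
- for each edge $uv$ with $u<v$, $\lceil C\nu\rceil$ copies of $\mathrm{EV}(\{2u\},\{2v-1\},1/8)$.

Let $\Theta=1/(2N)$ and $D_k=1+2(k-1)\Theta$. By the mean value theorem,
$$s(\lambda)=\Theta\sum_k\gamma_k\bigl(w_k(0)-w_k(\lambda)\bigr),$$
where $\gamma_k$ is a value of $c'$ on $[D_k,D_k+\Theta]\subset[1,2]$. Thus $\gamma_{k+1}-\gamma_k\in[c_1\Theta,3c_2\Theta]$.

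Measure savings in units of $c_1\Theta^2/M$. A unit of energy shifted by a vertex EV contributes between $1$ and $C$. A unit shifted by an edge EV contributes at most $-1$, because $2v-1>2u$.

*From independent sets to prices.* Let $I$ be a largest independent set. Set $(\lambda_{2v-1},\lambda_{2v})=(0,1)$ for $v\in I$, and $(1,0)$ otherwise. By (8), the vertex EVs of $I$ move and all other EVs stay. Hence $s^*\ge|I|$.

*From prices to independent sets.* Suppose $\lambda$ has spread at most $\alpha=N^{1-\zeta}$ and $s(\lambda)\ge s^*/2>0$. Every edge $uv$ with $u<v$ satisfies $\lambda_{2u}-\lambda_{2v-1}<1/4$, since otherwise its EVs move and $s(\lambda)\le C\nu-\lceil C\nu\rceil\le0$.

Let $X=\{v:\lambda_{2v}-\lambda_{2v-1}>3/4\}$. Vertex EVs outside $X$ stay, so $|X|\ge|I|/(2C)$. For an edge $uv$ inside $X$ with $u<v$, we have
$$\lambda_{2v}>\lambda_{2v-1}+3/4>\lambda_{2u}+1/2.$$
Group the vertices of $X$ by $\lambda_{2v}$ into at most $2\alpha+1$ intervals of length $1/2$. Each group is independent. The largest approximates $|I|$ within a factor $O(\nu^{1-\zeta})$, which is NP-hard by Prop. 3 applied with $\zeta/2$. ∎

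### C. Proof of Thm. 3(b)

We first restate label cover as a problem about two lists of sets. Fractions of a list are counted with multiplicity.

**Lemma 6** (Meeting one list and avoiding another). *Fix $\delta\in(0,1/4]$. Given lists $\mathcal A,\mathcal B$ of nonempty subsets of a finite set $\Omega$, it is NP-hard to distinguish the following cases.*

*Yes: Some $Z\subset\Omega$ meets every set of $\mathcal B$ and at most a fraction $\delta$ of $\mathcal A$.*

*No: Every $Z\subset\Omega$ that meets at least a fraction $\delta$ of $\mathcal B$ meets at least a fraction $1-\delta$ of $\mathcal A$.*

*Proof.* Apply Prop. 2 with $\epsilon_0$ so small that $\exp(-\delta^3/(2\epsilon_0))\le\delta$. Add unused labels so that $\delta|\Gamma|\ge1$, and let $r=\lfloor\delta|\Gamma|\rfloor\ge\delta|\Gamma|/2$.

Put $\Omega=(U\times\Sigma)\cup\{\star\}$. Let $\mathcal B$ list the sets $\{u\}\times\Sigma$. For $(v,b)\in V\times\Gamma$, let
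$$A_{v,b}=\{(u,a):uv\in E,\ \pi_{uv}(a)=b\}.$$
For every ordered $r$-tuple of pairs $(v,b)$, let $\mathcal A$ contain the union of $\{\star\}$ and the corresponding sets $A_{v,b}$. Since $r$ is constant, this list has polynomial size.

If $\sigma$ belongs to a perfect labeling, then $Z=\{(u,\sigma(u)):u\in U\}$ meets every set of $\mathcal B$. It meets a fraction $1/|\Gamma|$ of the sets $A_{v,b}$, and hence at most a fraction $r/|\Gamma|\le\delta$ of $\mathcal A$.

Now let the value be at most $\epsilon_0$, and let $Z$ meet at least a fraction $\delta$ of $\mathcal B$. Wherever possible, label $u$ so that $(u,\sigma(u))\in Z$. Let $\delta_v$ be the fraction of edges at $v$ whose other endpoint is labeled. Let $n_v$ be the number of labels $b$ for which $Z$ meets $A_{v,b}$.

By biregularity, $\mathbb E\,\delta_v\ge\delta$ for uniform $v$. Some label of $v$ satisfies at least a fraction $\delta_v/n_v$ of its edges, with the convention $0/0=0$. Using $\delta_v\le1$ and the Cauchy–Schwarz inequality,
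$$\epsilon_0\ge\mathbb E\,\frac{\delta_v^2}{n_v}\ge\frac{\delta^2}{\mathbb E\,n_v}.$$
So $Z$ meets at least a fraction $\delta^2/(\epsilon_0|\Gamma|)$ of the sets $A_{v,b}$. It therefore misses at most a fraction $\exp(-r\delta^2/(\epsilon_0|\Gamma|))\le\delta$ of $\mathcal A$. ∎

*Construction.* Let $q=\lfloor\alpha\rfloor$. Choose $\delta\in(0,1/4]$ and a rational $m>0$ such that
$$(q+\zeta K)(1-\delta)>q+2\delta K,\qquad 2Km\le q+1-\alpha. \tag{9}$$
Since $K\ge2$, we have $m\le1/4$.

The slots are $K+1$ copies $\Omega_0,\dots,\Omega_K$ of $\Omega$. We write $A_j$ and $B_j$ for the copies of $A$ and $B$ in $\Omega_j$. Set $\beta_j=1$, and set $\tau_{k,j}=j-j'$ for $k\in\Omega_{j'}$. On $[0,1]^N$, the cost (6) is then a constant plus $\sum_jj\,w_{\Omega_j}$.

For each level $j\in\{1,\dots,K\}$ and each pair $(A,B)\in\mathcal A\times\mathcal B$, create:

- one *down* follower $\mathrm{EV}(A_j,B_{j-1},1-m)$;
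- $2K$ *up* followers $\mathrm{EV}(B_{j-1},A_j,m)$.

Measure savings in units of $|\mathcal A||\mathcal B|/M$. They equal the energy shifted down minus the energy shifted up, divided by $|\mathcal A||\mathcal B|$. Let
$$\Delta_j(A,B)=\min_{A_j}\lambda-\min_{B_{j-1}}\lambda .$$
By (8), the down follower moves if $\Delta_j\ge1$ and stays if $\Delta_j\le1-2m$. The up followers move if $\Delta_j\le-2m$ and stay if $\Delta_j\ge0$.

*Yes case.* Price every copy of $Z$ at $0$ and all other slots at $1$. Then $\Delta_j\ge0$ for every pair, and $\Delta_j=1$ whenever $A$ misses $Z$. Hence $s^*\ge K(1-\delta)$.

*No case.* Let $\lambda$ have spread at most $\alpha$. Let $p_j$ be the least $p$ such that $\{k\in\Omega_j:\lambda_k\le p\}$ meets at least a fraction $\delta$ of $\mathcal B$. By minimality, $\min_{B_j}\lambda\ge p_j$ for at least a fraction $1-\delta$ of $\mathcal B$. By the No property, $\min_{A_j}\lambda\le p_j$ for at least a fraction $1-\delta$ of $\mathcal A$. Thus, at each level, at least a fraction $1-2\delta$ of the pairs satisfy
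$$\Delta_j(A,B)\le p_j-p_{j-1}. \tag{10}$$

If $p_j-p_{j-1}\le-2m$ for some $j$, the up followers of these pairs move. Then $s(\lambda)\le K-2K(1-2\delta)\le0$.

Otherwise, every increment exceeds $-2m$. Let $k_0$ be the number of increments that exceed $1-2m$. Then
$$\alpha\ge p_K-p_0>k_0-2Km,$$
so $k_0\le q$ by (9). These levels contribute at most $1$ each. By (10), every other level contributes at most $2\delta$. Hence $s(\lambda)\le q+2\delta K$.

In the Yes case, an algorithm as in Thm. 3(b) would return savings of at least $(q+\zeta K)(1-\delta)$. By (9), this exceeds the savings of every admissible price in the No case. Savings can be evaluated by solving convex quadratic programs, so the algorithm would decide the problem of Lem. 6. ∎
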